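# Tensor Collocation in Polynomial Time: A Quasi-Optimal Solver for Monotone Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Gaussian process solvers fit a low-rank model to a nonlinear partial differential equation (PDE) at collocation points. Their analysis assumes that a nonconvex problem is solved globally, and it uses exponentially many points in the dimension $d$. We prove that, under monotonicity and linear growth conditions, a good low-rank approximation can be computed whenever one exists. Our randomized solver starts from zero and sees the equation only through point evaluations. For solutions of norm at most one, it returns a tensor train with root-mean-square error at most $\kappa\sigma_r+\varepsilon$, where $\sigma_r$ is the best rank-$r$ error in the given factor spaces and $\kappa$ is the Céa constant. The output rank and the cost, in exact arithmetic, are polynomial in $d$, $r$, $\kappa$, $1/\varepsilon$ and the one-dimensional resolution. The coefficients and the source need not be smooth or of low rank. For a class of strong-form equations, which includes Bellman–Isaacs equations under the Cordes condition, the cost of reaching error $10\kappa\sigma_r+\varepsilon$ grows only as $\varepsilon^{-2}$ up to logarithms, and this exponent is optimal. Our collocation points come in groups that share coordinates. If learning with errors is hard, no polynomial-time solver can use independent uniform points instead, even for a linear equation whose solution has nearly rank two.

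## 1 Introduction

Machine learning solvers for PDEs fit a model to the equation at collocation points. They need only a routine that evaluates the equation, which makes them easy to apply to nonlinear problems. Yuan et al. (2025) recently proposed the tensor Gaussian process solver (TGPS). It combines one-dimensional Gaussian process (GP) factors through a tensor decomposition, and trains them by alternating least squares (ALS) on freely sampled points. At fixed rank, its size is linear in the dimension.

However, a small model need not be easy to find. The convergence theorem for TGPS concerns the global minimizer of a nonconvex problem, and its authors note that their iteration can diverge from a poor start. The theorem also requires a small fill distance, hence exponentially many points. This leaves open the question behind the approach: *if the solution of a nonlinear PDE is close to low rank, can a collocation method find it in polynomial time?* The difficulty is that values of the solution are never observed. One observes residuals, which can have very high rank even when the solution has rank one.

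We answer this question for monotone problems. The answer depends on how the points are drawn. Our contributions are the following.

**Algorithm:** At each iteration we freeze the nonlinear terms and replace the residual by a tensor train. This surrogate need not be close to the residual. It only has to act like the residual on low-rank test functions. We build it in one sweep over the coordinates, from residual-weighted points that share their trailing coordinates.

**Theorem:** Under monotonicity and linear growth (Assumption 4.2), we attain the Céa bound relative to all rank-$r$ functions in the factor spaces, up to an additive tolerance, with polynomial cost and polynomially larger rank (Theorem 4.3). This covers strongly monotone quasilinear elliptic equations with measurable coefficients. It also covers uniformly parabolic equations with Lipschitz nonlinearities of either sign and an $H^1$ solution. No warm start, incoherence or singular value gap is needed. When the residual norm is equivalent to the error, logarithmically many iterations and $\widetilde O(\varepsilon^{-2})$ evaluations suffice, with polynomial dependence on the other parameters (Theorem 4.4).

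**Lower bounds:** The exponent $2$ cannot be improved (Proposition 4.5). Under a standard lattice assumption, independent uniform points defeat every polynomial-time training method on a class of problems that our solver handles (Theorem 4.6).

## 2 Background

Let $\Omega=(0,1)^d$ with $d\ge2$. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the Euclidean norm of a tensor.

**Tensor Gaussian Processes.** In coordinate $i$, a kernel and $N$ inducing points define an $N$-dimensional space $V_i$ of GP conditional means. TGPS combines factors from these spaces in the CP or tensor-ring format, so its models lie in $V_N=V_1\otimes\cdots\otimes V_d$.

**Rank.** A function or tensor has *rank at most $r$* if, for every cut $1\le j<d$, it is a sum of $r$ products $f(x_1,\dots,x_j)\,g(x_{j+1},\dots,x_d)$. Such elements of $V_N$ are exactly the tensor trains with bond sizes at most $r$ (Oseledets, 2011), which are special tensor rings. CP models with $r$ terms and tensor rings with bond sizes at most $\sqrt r$ have rank at most $r$. Rank is subadditive, and Kronecker products of univariate operators do not increase it.

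**Céa's Lemma.** For an $L$-Lipschitz, $\mu$-strongly monotone operator, the Galerkin solution in a linear space has error at most $L/\mu$ times the best error in that space. The space $V_N$ has dimension $N^d$, and its low-rank subset is nonconvex, so the lemma does not provide an efficient algorithm.

## 3 Our Method

### 3.1 Model

We seek $u^*$ in a Hilbert space $V$ with $\mathcal A(u^*)=0$, where

$$\langle\mathcal A(u),v\rangle=\int_\Omega F\big(x,Du(x)\big)\cdot\mathcal Tv(x)\,dx,\qquad u,v\in V.\tag{1}$$

The *flux* $F$ is a Borel function with $m\le(d+1)^2$ components, available only through evaluations. We allow two settings.

**Weak setting ($s=1$, $\omega=1$).** Here $V$ is $H^1(\Omega)$, with optional periodic or zero boundary conditions in each coordinate, and $Dv=\mathcal Tv=(v,\nabla v)$. Each $V_i$ is any $N$-dimensional subspace of $H^1(0,1)$ that respects the boundary condition.

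**Strong setting ($s=2$, $\omega\ge1$).** Here $V$ is the domain of the periodic, Dirichlet or Neumann Laplacian, and $Dv=(\omega v,\sqrt{2\omega}\,\nabla v,\nabla^2v)$. The test operator $\mathcal T$ is either $D$ or $\omega-\Delta$. In the latter case $F$ is the usual scalar collocation residual. Each $V_i$ is spanned by the first $N$ univariate eigenfunctions, which is the factor space of a band-limited kernel.

In both settings we put $\|v\|_V=\|Dv\|=\|\mathcal Tv\|$. In the strong setting the last equality follows by eigenfunction expansion. Our benchmark is

$$\sigma_r=\min\{\|u^*-v\|_V:\ v\in V_N,\ \operatorname{rank}v\le r\}.$$

Choose an $L^2$-orthonormal basis $(\psi^i_l)$ of $V_i$ whose derivatives are orthogonal, and let $\psi_\nu=\bigotimes_i\psi^i_{\nu_i}$. Then

$$\Big\|\sum_\nu c_\nu\psi_\nu\Big\|_V^2=\sum_\nu\Lambda_\nu^s c_\nu^2,\qquad \Lambda_\nu=\omega+\sum_i\|(\psi^i_{\nu_i})'\|^2 .$$

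Let $\Lambda=\max_\nu\Lambda_\nu$. For $0<\delta\le1/4$ there is an explicit sum $S$ of $J=O(\log^2(\Lambda/\delta))$ real exponentials with $1-\delta\le t^{s/2}S(t)\le1$ on $[1,\Lambda]$ (Beylkin and Monzón, 2010). We parametrize the model by a low-rank tensor $w$:

$$\Psi w=\sum_\nu S(\Lambda_\nu)w_\nu\psi_\nu,\qquad(1-\delta)\|w\|\le\|\Psi w\|_V\le\|w\|.\tag{2}$$

Let $Y_i$ be spanned by the constants, $V_i$, and the derivatives of functions in $V_i$. Its dimension is at most $n=2N+1$. Put $Y=\bigotimes_iY_i$. The map $\Psi$ is a sum of $J$ Kronecker products, and $\omega-\Delta$ has two terms across each cut. Hence every component of $D\Psi w$ and $\mathcal T\Psi w$ lies in $Y$ and has rank at most $2J\operatorname{rank}w$.

### 3.2 Algorithm

**Sampled Sweep.** The inputs are a function $g$ that we can evaluate, an integer $Q\ge2$, a number $\lambda\in(0,1]$, and an envelope $h\ge|g|$. We require $h^2$ to be a given sum of squares of tensor trains in $Y$. If $h=0$ we return zero. Otherwise define the probability densities

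$$p\propto g^2+\lambda h^2,\qquad p_0\propto h^2 .$$

Set $U_0=\mathbb R$. Once $U_{j-1}$ is known, let $\phi_j$ be a vector listing an orthonormal basis of $U_{j-1}\otimes Y_j$.

1. For $j=1,\dots,d-1$, repeat the following $Q$ times independently. Draw the last $d-j$ coordinates $y$ from their marginal under $p$. Draw $x_1,\dots,x_{Qn}\in(0,1)^j$ independently from $p(\cdot\mid y)$, and form
$$b=\sum_{i=1}^{Qn}\frac{g}{g^2+\lambda h^2}(x_i,y)\,\phi_j(x_i).$$
Let $U_j$ be the span of the $Q$ functions $b^\top\phi_j$.
2. Draw $M=\lceil Q^2n/\lambda\rceil$ independent points $x_i$ from $p_0$. Return $\tilde g=c^\top\phi_d$, where $c=M^{-1}\sum_i g(x_i)\phi_d(x_i)/p_0(x_i)$.

To sample from $p$ or $p(\cdot\mid y)$, propose from $p_0$ or $p_0(\cdot\mid y)$ and accept with probability $(g^2+\lambda h^2)/(2h^2)\in[\lambda/2,1]$.

**Frozen Iteration.** Fix a step size $\eta$, a rank $R$ and a number of iterations $T$. The data $h_0,L,\rho$ come from Assumption 4.2 below. Start from $w_0=0$, and for $t=0,\dots,T-1$ do the following.

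1. Set $u_t=\Psi w_t$, $F_t=F(\cdot,Du_t)$ and $h^2=h_0^2+L^2(|Du_t|^2+|\mathcal Tu_t|^2)$.
2. Apply the sweep to each component of $F_t$ to obtain $\tilde F_t$.
3. Truncate $w_t-\eta(\mathcal T\Psi)^*\tilde F_t$ to rank $R$ by the TT-SVD (Oseledets, 2011). If the result has norm above $\rho$, rescale it to norm $\rho$. This is $w_{t+1}$.

**Computational Complexity.** We count evaluations of $F$ and exact real operations. The univariate bases and their inner products are given. We treat three operations as having polynomial cost: a matrix SVD, the evaluation of a univariate basis function, and a draw from a univariate density that is a quadratic form in a basis of $Y_i$.

The one-coordinate conditionals of $p_0$ are such quadratic forms, and are computed by contracting tensor trains (Ferris and Vidal, 2012). The remaining steps are standard tensor-train arithmetic. Thus each evaluation of $F$ comes with work polynomial in $d,N,r,J,R,Q$.

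## 4 Theoretical Analysis

We first show that the sweep is accurate against low-rank test functions, whatever the rank of $g$. Define

$$\|g\|_{[k]}=\sup\{\langle g,v\rangle:\ v\in Y,\ \operatorname{rank}v\le k,\ \|v\|\le1\}.$$

**Lemma 4.1.** *Let $K=\|g\|^2+\lambda\|h\|^2$. The sweep uses at most $4dQ^2n/\lambda$ evaluations of $g$ in expectation. Its output has rank at most $Q$, and for every $k\ge1$,*

$$\mathbb E\|g-\tilde g\|_{[k]}^2\le C_0\frac{dk\log(Qn)}{Q}K,\qquad\mathbb E\|\tilde g\|^2\le2K,$$

*where $C_0$ is an absolute constant.*

Next, we state the conditions on the equation.

**Assumption 4.2.** We are given $0<\mu\le L$, a radius $\rho>0$ with $\|u^*\|_V\le\rho$, and $h_0\in Y$ of rank at most $r$ with $\|h_0\|\le L\rho$. There is a seminorm $|\cdot|_*\le\|\cdot\|_V$ such that the following hold for all $u,v\in V$ with $\|u\|_V\le\rho$.

- *(C1) (Linear growth)* $|F(\cdot,Du)|^2\le h_0^2+L^2(|Du|^2+|\mathcal Tu|^2)$ almost everywhere.
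- *(C2) (Monotonicity and continuity at the solution)*
$$\langle\mathcal A(u),u-u^*\rangle\ge\mu|u-u^*|_*^2,\qquad|\langle\mathcal A(u),v\rangle|\le L|u-u^*|_*\|v\|_V .$$

We write $\kappa=L/\mu$. For bounded data, $h_0$ is a constant. Appendix A verifies the assumption for the equations named in the introduction, with $\kappa$ bounded independently of $d$.

**Theorem 4.3.** *Suppose Assumption 4.2 holds and $0<\varepsilon<1$. With the parameters in Appendix D, an iterate $\hat u$ chosen uniformly from $u_0,\dots,u_{T-1}$ satisfies*

$$\big(\mathbb E|\hat u-u^*|_*^2\big)^{1/2}\le\kappa\sigma_r+\varepsilon\rho .$$

*Its rank, the expected number of evaluations and the expected cost are polynomial in $d,r,N,\kappa,1/\varepsilon$ and $\log\Lambda$.*

In strong-form collocation, the flux vanishes at the solution. The residual weighting in the sweep exploits this through one further condition.

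- *(C3) (Vanishing residual)* $|\cdot|_*=\|\cdot\|_V$, and $\|F(\cdot,Du)\|\le L\|u-u^*\|_V$ whenever $\|u\|_V\le\rho$.

**Theorem 4.4.** *Suppose Assumption 4.2 and (C3) hold and $0<\varepsilon<1$. With the parameters in Appendix D and $T=\lceil128\kappa^2\log(2/\varepsilon)\rceil$, the iterate $u_T=\Psi w_T$ satisfies*

$$\big(\mathbb E\|u_T-u^*\|_V^2\big)^{1/2}\le10\kappa\sigma_r+\varepsilon\rho .$$

*Its rank is $O(\kappa^4dr\log^4(2\Lambda\kappa/\varepsilon))$. The expected number of evaluations and the expected cost are at most $\varepsilon^{-2}\operatorname{poly}(d,r,N,\kappa,\log(2\Lambda/\varepsilon))$.*

Both lower bounds concern the periodic equation

$$u-\Delta u=a,\qquad|a|\le1.\tag{3}$$

In the strong setting with $\mathcal T=1-\Delta$, it satisfies (C1)–(C3) with $\mu=\rho=1$ and $L=h_0=\sqrt2$. Evaluating $F$ amounts to evaluating $a$.

**Proposition 4.5.** *Fix $C\ge1$ and let $\varepsilon=2^{-d/2}/8$. There are $N,r=O_C(d)$ with the following property. Any randomized algorithm that achieves $\mathbb E\|\hat u-u^*\|_V\le C\sigma_r+\varepsilon$ on all instances of (3) uses $\Omega(\varepsilon^{-2})$ evaluations in expectation on some instance.*

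Here $d,r,N$ and $\log\Lambda$ are $O(\log(1/\varepsilon))$, so the exponent $2$ in Theorem 4.4 is optimal.

Finally, call a solver *free* if it accesses $a$ only through pairs $(x,a(x))$ with independent uniform $x$. It may discard or reweight points adaptively. Fix $c\ge2$, and let $\mathcal C_c$ consist of the instances of (3) with $\sigma_2\le d^{-c}$ for $N=3$ and $\|u^*\|\ge1/(100d)$. On $\mathcal C_c$, Theorem 4.4 with $\varepsilon=d^{-2}$ gives relative $L^2$ error $O(1/d)$ at polynomial cost.

In *binary learning with errors* (LWE), one receives independent pairs $(\alpha,b)\in\mathbb Z_q^d\times\mathbb Z_q$ with $\alpha$ uniform. The task is to decide whether $b$ is uniform and independent of $\alpha$, or $b=\alpha\cdot\theta+e$ for a hidden uniform $\theta\in\{0,1\}^d$ and independent errors $e$.

**Theorem 4.6.** *Suppose a polynomial-time free solver, on every instance in $\mathcal C_c$, returns with probability at least $2/3$ a function $\hat u$ that can be evaluated in polynomial time and satisfies $\|\hat u-u^*\|\le\frac12\|u^*\|$. Then, in the same model of computation, binary LWE can be decided with constant advantage in polynomial time. This holds for every polynomially bounded $q\ge13d^{c+2}$ and every error law supported on $|e|\le d^2$.*

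For prime $q$ and suitable truncated Gaussian errors, this LWE problem is at least as hard as approximating worst-case lattice problems within polynomial factors, under quantum reductions (Regev, 2009; Brakerski et al., 2013). Under that hardness assumption, no choice of optimizer, initialization, kernel or polynomial rank makes free collocation succeed on $\mathcal C_c$. The proofs are in Appendices B–F.

## 5 Related Work

The error analysis of GP solvers for nonlinear PDEs rests on fill distances and exact minimizers (Batlle et al., 2025; Yuan et al., 2025). Classical convergence results for ALS are local (Rohwedder and Uschmajew, 2013). Recent tensor solvers treat nonlinear equations through sampled fibers or residuals (Ghahremani and Babaee, 2026; Hu et al., 2026), but we know of no polynomial cost bound for them. Multilevel Picard methods compute point values of semilinear parabolic solutions at polynomial cost without any rank assumption (Hutzenthaler et al., 2020). They rely on a linear principal part, which we do not require.

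The closest complexity results are those of Bachmayr and Dahmen (2016) and Dahmen et al. (2016). They treat linear equations whose operators and data have explicit low-rank structure. The former also adapt the discretization, with a cost bound that is subexponential in $d$. Our outer loop follows their pattern of a truncated Richardson iteration with exponential-sum preconditioning. The use of a larger rank to make truncation nearly nonexpansive is known from iterative hard thresholding (Jain et al., 2014).

The sweep draws on several earlier ideas. Length-squared sampling is due to Frieze et al. (2004), and approximation against simple test functions goes back to Frieze and Kannan (1999). Queries that share coordinates appear in Kushilevitz and Mansour (1993). Residual-weighted points are a common heuristic for neural solvers (Wu et al., 2023). Nouy (2019) and Haberstich et al. (2023) build nested subspaces from sampled slices, with error bounds conditional on the accuracy of those subspaces. Bakshi et al. (2025) use a nested construction to learn matrix product states from copies of a quantum state, and Lemma B.1 is close in spirit to their analysis. These tensor learning methods have access to the object being approximated, whereas we have access only to its equation.

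The proof of Theorem 4.6 adapts the use of periodic functions to encode lattice problems (Song et al., 2021).

## 6 Conclusion

For PDEs with monotonicity and linear growth, low-rank approximability of the solution is enough for polynomial-time computation from point evaluations. The operator and the data need no tensor structure. Under a standard hardness assumption, the collocation points do need structure: groups that share coordinates succeed on problems where independent uniform points fail.

# Appendix

## A PDE Classes

Write $e=u-u^*$. In each example we assume a known bound on $|F(\cdot,0)|$ and take $h_0$ to be twice that bound. Any $\rho\ge\max(\|u^*\|_V,h_0/L)$ is then admissible. When $|\cdot|_*=\|\cdot\|_V$, monotonicity at $u=0$ shows that $\rho=h_0/\mu$ works.

**Quasilinear Elliptic Equations.** Consider
$$-\nabla\cdot A(x,u,\nabla u)+A_0(x,u,\nabla u)=0$$
in the weak setting. Let $F=(A_0,A)$ be measurable in $x$ and $L$-Lipschitz in $(u,\nabla u)$, and let $\mathcal A$ be $\mu$-strongly monotone on $V$. Then (C1) and (C2) hold with $|\cdot|_*=\|\cdot\|_V$.

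An example is nonlinear Darcy flow, $-\nabla\cdot(c\nabla u)+u^3=a$, with zero boundary values, measurable $c\in[c_-,c_+]$, $c_->0$, and $|a|\le B^3$. Testing with $(\pm u^*-B)_+$ gives $|u^*|\le B$, so the cubic may be held constant outside $[-B,B]$. By the Poincaré inequality we can take $\mu=c_-/2$ and $L=\max(c_+,3B^2)$.

**Irregular Domains.** Pose the same equation on an open set $\Omega'\subset\Omega$ with natural boundary conditions. Assume that it is strongly monotone on $H^1(\Omega')$ and that its solution has an extension $u^*\in V=H^1(\Omega)$. The flux $\mathbf 1_{\Omega'}F$ satisfies (C1) and (C2) with $|\cdot|_*=\|\cdot\|_{H^1(\Omega')}$.

**Parabolic Equations.** Write $x=(t,x')$ and consider
$$\partial_tu-\nabla'\cdot A(x,u,\nabla'u)+A_0(x,u,\nabla'u)=0,\qquad u(0)=g_0 .$$
Assume that $g_0$ is bounded, $(A_0,A)$ is $L_0$-Lipschitz, $A$ is $c_0$-strongly monotone in $\nabla'u$, and $u^*\in V\subset H^1(\Omega)$. No boundary condition is imposed on $V$ in $t$. Put $\gamma=1+L_0+2L_0^2/c_0$, $W(t)=\exp(-2\gamma t)$ and

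$$\langle\mathcal A(u),v\rangle=\int_\Omega W\,(v\,\partial_tu+A\cdot\nabla'v+A_0v)+\int(u(0)-g_0)\,v(0)\,dx' .$$

The last term equals $-\int_\Omega\partial_t[(1-t)(u-g_0)v]$. Thus $\mathcal A$ has the form (1), with a flux of linear growth. Integration by parts in $t$ and Young's inequality give

$$\langle\mathcal A(u),e\rangle\ge\tfrac12W(1)\|e(1)\|^2+\int_\Omega W\big(e^2+\tfrac{c_0}2|\nabla'e|^2\big).$$

Moreover,
$$\int_\Omega Wv\,\partial_te+\int e(0)v(0)\,dx'=W(1)\int e(1)v(1)\,dx'-\int_\Omega e\,\partial_t(Wv),$$
and $\|v(1)\|^2\le2\|v\|^2+\|\partial_tv\|^2$. Hence (C2) holds with $|e|_*^2=\frac13(\|e\|^2+\|\nabla'e\|^2+\|e(1)\|^2)$, and $\kappa$ depends only on $L_0$ and $c_0$.

**Bellman–Isaacs Equations.** In the strong setting with $\mathcal T=\omega-\Delta$, let
$$F=\inf\sup\,(-A:\nabla^2u+b\cdot\nabla u+cu-f),$$
where the coefficients depend on $x$ and on two controls. Assume that, uniformly,
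$$|A-I|_F^2+|b|^2/(2\omega)+(c/\omega-1)^2\le\vartheta^2<1 .$$
This is the Cordes condition after the rescaling of Smears and Süli (2014). Cauchy–Schwarz gives
$$|F(\cdot,Du)-F(\cdot,Dv)-\mathcal T(u-v)|\le\vartheta|D(u-v)|.$$
Taking $v=0$ and $v=u^*$ yields (C1)–(C3) with $\mu=1-\vartheta$ and $L=2$.

**Semilinear Equations in Strong Form.** Let $F=-\Delta u+g(x,u)$ with $0\le\partial_ug\le\omega$, zero boundary values and $\mathcal T=\omega-\Delta$. This includes $-\Delta u+u^3=a$ after the truncation above. We have $|F(\cdot,Du)-\mathcal Te|\le\omega|e|$ and $\|e\|\le\|e\|_V/(\omega+\pi^2d)$. So (C1)–(C3) hold with $L=2$ and $\mu=\pi^2d/(\omega+\pi^2d)$.

## B Bound for Nested Projections

Let $Y_i\subset H_i$ be finite-dimensional subspaces of Hilbert spaces. Let $U_0=\mathbb R$ and $U_j\subset U_{j-1}\otimes Y_j$ for $1\le j<d$. Denote by $W_j$ the orthogonal complement of $U_j$ in $U_{j-1}\otimes Y_j$, and by $P$ the orthogonal projection onto $U_{d-1}\otimes Y_d$. For $z\in\bigotimes_iH_i$ put

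$$\tau_j(z)=\sup\{\langle z,\xi\otimes\chi\rangle:\ \xi\in W_j,\ \chi\in H_{j+1}\otimes\cdots\otimes H_d,\ \|\xi\|,\|\chi\|\le1\}.$$

**Lemma B.1.** *If $v\in\bigotimes_iY_i$ has rank at most $k$, then*

$$|\langle z-Pz,v\rangle|\le\Big(k\sum_{j<d}\tau_j(z)^2\Big)^{1/2}\|v-Pv\| .$$

*Proof.* The space $\bigotimes_iY_i$ is the orthogonal sum of the range of $P$ and the spaces $W_j\otimes Y_{j+1}\otimes\cdots\otimes Y_d$. Write $v-Pv=\sum_jv_j$ accordingly.

The component $v_j$ is obtained from $v$ by projecting its first $j$ variables onto $W_j$. Across cut $j$ it therefore has at most $k$ nonzero singular values, with left singular vectors in $W_j$. Hence $|\langle z,v_j\rangle|\le\tau_j(z)\sqrt k\,\|v_j\|$. Since $\langle z-Pz,v\rangle=\sum_j\langle z,v_j\rangle$, Cauchy–Schwarz completes the proof. ∎

## C Proof of Lemma 4.1

The rank bound follows from nestedness and $\dim U_j\le Q$. Each accepted point costs at most $2/\lambda$ evaluations in expectation, so the total is at most $2(d-1)Q(Qn+1)/\lambda+M\le4dQ^2n/\lambda$. For the error, we bound $\tau_j(g)$ and apply Lemma B.1 with $H_i=L^2(0,1)$.

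**Step 1.** Fix $j<d$, condition on $U_{j-1}$, and write $\phi=\phi_j$. This vector has at most $Qn$ entries. Since $p=(g^2+\lambda h^2)/K$, we have $g^2\le Kp$. Let $p(y)$ be the marginal density of $y$, and define

$$v(y)=\frac1{\sqrt{p(y)}}\int g(x,y)\phi(x)\,dx,\qquad\hat v=\frac1{Qn\sqrt{p(y)}}\sum_i\frac{g(x_i,y)\phi(x_i)}{p(x_i\mid y)} .$$

The vector $\hat v$ is a positive multiple of $b$, so the algorithm does not need to know $p(y)$. With $\Gamma=\mathbb E\,vv^\top$ we have $\xi^\top\Gamma\xi=\int(\int g\,\xi^\top\phi\,dx)^2dy$. Therefore

$$\tau_j(g)^2=\max\{\xi^\top\Gamma\xi:\ |\xi|\le1,\ \xi\perp\hat v_1,\dots,\hat v_Q\},\tag{4}$$

where the $\hat v_l$ are the $Q$ independent copies of $\hat v$.

Bessel's inequality gives $|v(y)|^2\le K$. Also $\mathbb E[\hat v\mid y]=v(y)$ and

$$\operatorname{Cov}(\hat v\mid y)\preceq\frac1{Qn}\int\frac{g^2}{p}(x,y)\,\phi\phi^\top dx\preceq\frac K{Qn}I .$$

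It follows that $\mathbb E[|\hat v|^2\mid y]\le2K$.

**Step 2.** The vector $\hat v$ may be unbounded, so we truncate it in the analysis. Let $\bar v=\hat v\,\mathbf 1\{|\hat v|^2\le8K\}$ and $\Sigma=\mathbb E\,\bar v\bar v^\top$. Given $y$, truncation occurs with probability at most $1/4$. For a unit vector $\xi$, Cauchy–Schwarz and the covariance bound give

$$|\xi^\top v|\le\mathbb E[(\xi^\top\bar v)^2\mid y]^{1/2}+\tfrac12\,\mathbb E[(\xi^\top\hat v)^2\mid y]^{1/2}\le\mathbb E[(\xi^\top\bar v)^2\mid y]^{1/2}+\tfrac12|\xi^\top v|+\tfrac12\sqrt{\tfrac K{Qn}} .$$

Rearranging, squaring and averaging over $y$, we obtain

$$\Gamma\preceq8\Sigma+\frac{2K}{Qn}I.\tag{5}$$

**Step 3.** Let $t=128K\log(Q^2n)/Q$. We claim that, with probability at least $1-1/Q$, every $\xi$ admissible in (4) satisfies $\xi^\top\Sigma\xi\le t$. This is immediate if $t\ge8K$. Otherwise, the matrices

$$X_l=(\Sigma+tI)^{-1/2}(\bar v_l\bar v_l^\top+tI)(\Sigma+tI)^{-1/2}$$

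are independent and positive semidefinite, with mean $I$ and norm at most $B=16K/t$. For such matrices of size at most $Qn$, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le Q/2\Big)\le Qn\exp\big(-Q/(8B)\big)=1/Q .$$

Outside this event, $Q^{-1}\sum_l\bar v_l\bar v_l^\top+tI\succeq\frac12(\Sigma+tI)$. An admissible $\xi$ is orthogonal to every $\bar v_l$, which proves the claim.

Since $\tau_j(g)^2\le K$ always holds, (4) and (5) yield

$$\mathbb E\,\tau_j(g)^2\le8t+3K/Q.\tag{6}$$

**Step 4.** Given $U_{d-1}$, the output $\tilde g$ has mean $Pg$. Since $g^2\le\|h\|^2p_0$,

$$\mathbb E\|\tilde g-Pg\|^2\le\frac1M\int\frac{g^2}{p_0}|\phi_d|^2\le\frac{\|h\|^2Qn}M\le\frac KQ .$$

Hence $\mathbb E\|\tilde g\|^2\le\|g\|^2+K/Q\le2K$. By Lemma B.1,
$$\|g-\tilde g\|_{[k]}^2\le2k\sum_j\tau_j(g)^2+2\|\tilde g-Pg\|^2 .$$
Taking expectations and using (6) completes the proof. ∎

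## D Proof of Theorems 4.3 and 4.4

Replacing $F(x,\xi)$ by $F(x,\rho\xi)/(L\rho)$, we may assume $L=\rho=1$ and $\mu=1/\kappa$. All parameters below refer to this normalization. The iterates satisfy $\|u_t\|_V\le\|w_t\|\le1$, so the envelopes satisfy $\|h\|^2\le3$.

**Step 1: a low-rank target.** Let $v=\sum_\nu c_\nu\psi_\nu$ attain $\sigma_r$. The set of competitors is closed under scaling, so $v$ is $V$-orthogonal to $u^*-v$ and $\|v\|_V\le1$. Define $w^\circ_\nu=\Lambda_\nu^sS(\Lambda_\nu)c_\nu$.

Across any cut, $\Lambda_\nu^s$ is a sum of at most three products. Also $(1-\delta)^2\le\Lambda_\nu^sS(\Lambda_\nu)^2\le1$. Therefore

$$\operatorname{rank}w^\circ\le r':=3Jr,\qquad\|w^\circ\|\le1,\qquad\|\Psi w^\circ-u^*\|_V\le\sigma:=\sigma_r+2\delta.\tag{7}$$

**Step 2: the exact update.** Put $G_t=(\mathcal T\Psi)^*F_t$, so that $\langle G_t,w\rangle=\langle\mathcal A(u_t),\Psi w\rangle$. Write

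$$e_t=|u_t-u^*|_*,\qquad\ell_t=\|w_t-w^\circ\|,\qquad\bar\ell_t=\|w_t-\eta G_t-w^\circ\| .$$

We have $e_t,\ell_t\le2$ and $\ell_0\le1$. By (C2), (2) and (7), $\|G_t\|\le e_t$ and

$$\langle G_t,w_t-w^\circ\rangle\ge\frac{e_t^2}\kappa-e_t\sigma\ge\frac{e_t^2-\kappa^2\sigma^2}{2\kappa}.$$

Consequently,

$$\bar\ell_t^{\,2}\le\ell_t^2-\frac\eta\kappa\big(e_t^2-\kappa^2\sigma^2\big)+\eta^2e_t^2.\tag{8}$$

**Step 3: the computed update.** For $\beta\in(0,1]$ choose $R=\lceil2dr'/\beta^2\rceil$ and $k=4JR$. Let $Q\ge2$ be the least integer with $C_0dk\log(Qn)/Q\le\beta^2$. Let $\mathbb E_t$ denote expectation given $w_t$, and put $K_t=\|F_t\|^2+3m\lambda$. We claim that

$$\ell_{t+1}\le\bar\ell_t+\zeta_t,\qquad(\mathbb E_t\zeta_t^2)^{1/2}\le\beta\big(\ell_t+3\eta\sqrt{K_t}\big).\tag{9}$$

Let $z=w_t-\eta(\mathcal T\Psi)^*\tilde F_t$. The TT-SVD returns $Pz$, with $P$ as in Appendix B for $Y_i=H_i=\mathbb R^N$. Here $U_j$ is spanned by the $R$ leading left singular vectors of $z$ across cut $j$, after its first $j$ variables have been projected onto $U_{j-1}\otimes\mathbb R^N$. If that space has dimension at most $R$, it is kept whole.

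Thus $\tau_j(z)$ is at most the $(R+1)$-st singular value of $z$ across cut $j$. The Eckart–Young theorem gives $\tau_j(z)^2\le\|z-w^\circ\|^2/(R-r')$.

Let $f=Pz-w^\circ$. Then $\|w^\circ-Pw^\circ\|=\|(I-P)f\|\le\|f\|$. By Lemma B.1 and the choice of $R$,

$$\|f\|^2=\langle z-w^\circ,f\rangle+\langle z-Pz,w^\circ\rangle\le\langle z-w^\circ,f\rangle+\beta\|z-w^\circ\|\,\|f\| .$$

The tensor $f$ has rank at most $2R$. So the components of $\mathcal T\Psi f$ lie in $Y$ and have rank at most $k$, and $\|\mathcal T\Psi f\|\le\|f\|$. With $E_t^2=\sum_{i\le m}\|F_{t,i}-\tilde F_{t,i}\|_{[k]}^2$, we obtain

$$\langle z-w^\circ,f\rangle=\langle w_t-\eta G_t-w^\circ,f\rangle+\eta\langle F_t-\tilde F_t,\mathcal T\Psi f\rangle\le(\bar\ell_t+\eta E_t)\|f\| .$$

This holds even though $f$ depends on the samples, because $\|\cdot\|_{[k]}$ is a supremum over all low-rank test functions.

Combining the two displays gives $\|f\|\le\bar\ell_t+\zeta_t$, where $\zeta_t=\eta E_t+\beta(\ell_t+\eta\|\tilde F_t\|)$. Lemma 4.1, summed over the components, gives $\mathbb E_tE_t^2\le\beta^2K_t$ and $\mathbb E_t\|\tilde F_t\|^2\le2K_t$. Finally, rescaling is the projection onto the unit ball, which contains $w^\circ$. Hence $\ell_{t+1}\le\|f\|$, and (9) follows.

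**Step 4: proof of Theorem 4.3.** Choose

$$\delta=\frac\varepsilon{4\kappa},\qquad\eta=\frac{\varepsilon^2}{128\kappa},\qquad\beta=\eta^2,\qquad T=\lceil\eta^{-2}\rceil,\qquad\lambda=\frac1m .$$

Then $K_t\le6$, $\bar\ell_t\le3$ and $(\mathbb E_t\zeta_t^2)^{1/2}\le3\beta$. By (9), $\mathbb E_t\ell_{t+1}^2\le\bar\ell_t^{\,2}+27\beta$. Inserting (8) and summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb Ee_t^2\le\kappa^2\sigma^2+\frac\kappa{\eta T}+4\kappa\eta+\frac{27\kappa\beta}\eta\le\kappa^2\sigma^2+\frac{\varepsilon^2}4 .$$

Since $\kappa\sigma=\kappa\sigma_r+\varepsilon/2$, the error bound follows. The quantities $J,R,Q,T,m$ and $1/\lambda$ are polynomial in the stated parameters. By Lemma 4.1 and Section 3.2, so are the expected cost and the output rank, which is at most $JR$.

**Step 5: proof of Theorem 4.4.** Put $\gamma=1/(16\kappa^2)$ and choose

$$\delta=\frac\varepsilon{40\kappa},\qquad\eta=\frac1{2\kappa},\qquad\beta=\frac\gamma{15},\qquad\lambda=\frac{\delta^2}{3m}.$$

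Now $e_t=\|u_t-u^*\|_V$, so (2) and (7) give $(1-\delta)\ell_t-\sigma\le e_t\le\ell_t+\sigma$. In particular $e_t^2\ge\ell_t^2/4-\sigma^2$, and (8) becomes

$$\bar\ell_t^{\,2}\le\ell_t^2-\frac{e_t^2}{4\kappa^2}+\frac{\sigma^2}2\le(1-\gamma)\ell_t^2+\sigma^2 .$$

By (C3), $\sqrt{K_t}\le e_t+\delta\le\ell_t+2\sigma$. Hence $\mathbb E_t\zeta_t^2\le18\beta^2(\ell_t^2+\sigma^2)$. Using $(\bar\ell+\zeta)^2\le(1+\gamma/2)\bar\ell^{\,2}+(3/\gamma)\zeta^2$, we obtain

$$\mathbb E_t\ell_{t+1}^2\le(1-\gamma/4)\ell_t^2+(1+\gamma)\sigma^2 .$$

Therefore $\mathbb E\ell_T^2\le\exp(-\gamma T/4)+68\kappa^2\sigma^2$, and

$$(\mathbb Ee_T^2)^{1/2}\le\varepsilon/2+10\kappa\sigma=10\kappa\sigma_r+\varepsilon .$$

The output rank is at most $JR=O(\kappa^4drJ^2)$. The expected number of evaluations is at most $4TmdQ^2n/\lambda$. Here $T,J,R,Q$ depend only polylogarithmically on $1/\varepsilon$, while $1/\lambda=O(m\kappa^2\varepsilon^{-2})$. This gives the cost bound. ∎

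## E Proof of Proposition 4.5

Split $\Omega$ into $2^d$ cubes of side $1/2$, and let $a$ be the indicator of one of them. Put $A=2^{-d/2}=\|a\|$. The solutions for distinct cubes are at distance $\sqrt2A$ in $V$.

The Fourier coefficients of the indicator of an interval are $O(1/|l|)$. So the $L^2$ projection $\Pi a$ onto $V_N$ has rank one and satisfies $\|a-\Pi a\|^2=O(d/N)A^2$. If $w$ is its coefficient tensor, then $\Psi w$ has rank at most $J$ and $\|(1-\Delta)\Psi w-\Pi a\|\le\delta A$. Take $\delta=1/(16C)$, $N$ a large multiple of $C^2d$, and $r=J$. Then $C\sigma_r+\varepsilon\le A/4$.

By Markov's inequality, the algorithm has error below $A/\sqrt2$ with probability at least $0.6$, and in that event its output identifies the cube. Suppose that it uses at most $n_0$ evaluations in expectation on each instance. Then it identifies the cube within $10n_0$ evaluations with probability at least $1/2$.

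An evaluation tests a single cube. For a uniformly random cube, the probability of such an identification is therefore at most $(10n_0+1)2^{-d}$. Hence $n_0\ge2^d/40=\Omega(\varepsilon^{-2})$. ∎

## F Proof of Theorem 4.6

We may assume that $d$ is large. Convert each LWE pair $(\alpha,b)$ into the collocation pair

$$x=(\alpha+\xi)/q,\qquad y=\cos(2\pi b/q),$$

where $\alpha\in\{0,\dots,q-1\}^d$ and $\xi$ is uniform on $(0,1)^d$. The points $x$ are independent and uniform on $\Omega$.

Run the solver on these pairs for its polynomial time bound, and reject if it returns nothing. For $l=0,\dots,d$, clip $(1+4\pi^2l)\hat u$ to $[-1,1]$ and compute its mean squared error on $d$ fresh pairs. Accept if one of these errors is at most $1/4$.

Suppose first that $b$ is uniform. Each fresh label is independent of its prediction and has variance $1/2$. By Hoeffding's inequality and a union bound, we accept with probability $o(1)$.

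Suppose now that $b=\alpha\cdot\theta+e$. We may assume $\theta\ne0$, which fails with probability $2^{-d}$. Attach an independent error $e_\alpha$ to every cell $\alpha$, and define

$$a(x)=\cos\big(2\pi(\alpha\cdot\theta+e_\alpha)/q\big),\qquad\alpha=\lfloor qx\rfloor .$$

Polynomially many samples fall in distinct cells with probability $1-o(1)$. Up to $o(1)$ in total variation, our pairs are therefore free samples of this random source.

Let $f(x)=\cos(2\pi\theta\cdot x)$ and $\Lambda_\theta=1+4\pi^2|\theta|^2\le40d$. For every realization of the errors,

$$|a-f|\le2\pi(d+d^2)/q\le d^{-c}.$$

The function $f/\Lambda_\theta$ lies in $V_N$ for $N=3$, has rank at most two, and solves (3) with source $f$. Thus $\|u^*-f/\Lambda_\theta\|_V\le d^{-c}$. Since $\|f\|^2=1/2$, the instance belongs to $\mathcal C_c$, and $\|\Lambda_\theta u^*-f\|=O(1/d)$.

When the solver succeeds, it follows that $\|\Lambda_\theta\hat u-a\|^2\le1/8+o(1)$. Clipping does not increase this error. By Hoeffding's inequality, the test with $l=|\theta|^2$ then passes with probability $1-o(1)$. So we accept with probability at least $2/3-o(1)$, which gives a constant advantage. ∎

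## G Limitation

Our solver differs from the ALS scheme of Yuan et al. (2025), and we do not prove that their scheme converges. The polynomial bounds have high degree, especially in Theorem 4.3. They assume exact arithmetic, and we report no experiments.

The output rank exceeds $r$, and the theorems do not say when $\sigma_r$ is small. Nonzero Dirichlet data must first be removed by a lifting. Stationary equations that violate (C2) are not covered, so we make no claim about the stationary Allen–Cahn benchmark of Yuan et al. Theorem 4.6 is a conditional worst-case statement, and does not exclude the success of free collocation on particular problems.
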